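Claude

*Autonomous unpublished manuscript*

65H10, 65J15, 65Y20, 90C25

# DOUBLY EXPONENTIAL GLOBAL ERROR BOUNDS FOR NEWTON-LIKE METHODS FOR DISCRETE EQUATIONS OF $p$-LAPLACE TYPE

We give a Newton-like method for finite-dimensional equations of $p$-Laplace type with $m$ nonlinear terms which, in exact arithmetic, reduces a known bound on the energy error by a factor $\varepsilon$ in $O(m\log\log(1/\varepsilon))$ steps. The constant depends only on two growth exponents, and the derivative at the solution may be singular or fail to exist. For sufficiently small $\varepsilon$ this order is optimal among deterministic methods that learn the nonlinearities by evaluating them.

## 1. INTRODUCTION

Let $V$ be a subspace of the Euclidean space $E=(\mathbb R^d)^m$, let $P$ be the orthogonal projection onto $V$, and let $b,g\in E$. We consider the equation

$$F(x):=P\big(\varphi(b+x)-g\big)=0,\qquad x\in V, \tag{1}$$

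where

$$\varphi(r)_i=a_i(|r_i|)\,r_i,\qquad a_i(t)=\frac1t\int_0^t w_i(s)\,ds,$$

and the $w_i$ are positive functions on $(0,\infty)$. With $w_i(t)$ proportional to $t^{p-2}$, this covers $\ell_p$ regression and the piecewise linear finite element equations for the $p$-Laplacian on any mesh. The Newton, chord and Kačanov methods, and their damped and accelerated versions, all obtain their corrections from linear equations

$$PDv=Py,\qquad v\in V, \tag{2}$$

with $D$ block diagonal and positive definite. We call any method built on (2) Newton-like.

Argyros [3] sought sharp error bounds for Newton-like methods when the derivative has a weak modulus of continuity $w$, such as $t^\theta$ with $0<\theta<1$. His tool was the regular continuity of Galperin and Waksman [9], for which the scalar function with derivative $w(|t|)$ is extremal. Equation (1) couples $m$ such functions. The bounds of [3, 9] need a good starting point and a bounded inverse. For (1) neither need be available: already for $|x|^\theta x=0$, Newton's method converges only linearly. The remedies in [10, 13] for singular or degenerate solutions are local.

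Global bounds are known for $\ell_p$ regression. Bubeck, Cohen, Lee and Li [4] used a homotopy. For $p>2$, Adil, Kyng, Peng and Sachdeva [2] reduced the number of equations (2) to $O(m^\gamma\log(m/\varepsilon))$, where $\gamma=(p-2)/(3p-2)$; see also [8]. Randomisation allows $m$ to be replaced by $\dim V$, up to logarithms [11]. All these bounds grow at least like $\log(1/\varepsilon)$. Lower bounds for a different, proximal, oracle appear in [1].

Here we show that $O(m\log\log(1/\varepsilon))$ steps suffice from any starting point, whatever $V$, $b$ and $g$ may be. We assume only that the $w_i$ lie between two power laws in the sense of (4) below, and that a bound on the initial energy error is known. Every exponent $1<p<\infty$ is admitted, and so is every concave modulus, however weak. A cascade of Wheatstone bridges shows that deterministic methods cannot avoid the *product* of $m$ and $\log\log(1/\varepsilon)$ when $\varepsilon$ is small enough.

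If the $w_i$ are nondecreasing and $\log_2(1/\varepsilon)\le m$, the same method needs only $O(m^\gamma\log^{1-\gamma}(1/\varepsilon))$ steps. This too is optimal for deterministic methods, under a restriction on the vectors $y$ in (2) that can be dropped when $\log_2(1/\varepsilon)\le m^{1/4}$.

Several ingredients are borrowed. Making the energy quadratic near the origin is the device of [4, 7], and the distance estimates are of the kind found in [6]. Crossing uneventful parts of a path quickly is an idea of Vavasis and Ye [16]. Our inner acceleration is related to [5, 14], and its cost is amortised as in [12]. The lower bounds use the resisting oracle technique of [15].

## 2. CONVERGENCE RESULTS

Define the energy and the error by

$$f(r)=\sum_{i=1}^m\int_0^{|r_i|}t\,a_i(t)\,dt-\langle g,r\rangle,\qquad e(x)=f(b+x)-\min_{b+V}f. \tag{3}$$

Under (4) below, $f$ is strictly convex and grows superlinearly. Hence (1) has exactly one solution $x^*$, and $r^*=b+x^*$ minimises $f$ on $b+V$.

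A *round of evaluations* returns, for each $i$, the numbers $t$, $a_i(t)$, $w_i(t)$ at one point $t>0$. This point may depend on $i$, and is specified either directly or through the value of $t^2a_i(t)$. A *step* consists of at most three rounds and the solution of one equation (2). A *method* is a deterministic rule that chooses its steps using $b$, $g$ and the earlier results. Its approximation $x_n$ after $n$ steps is a linear combination of the solutions $v_1,\dots,v_n$ found so far.

A method has *local right-hand sides* if the $k$th vector $y$ in (2) vanishes in every component in which $b,g,v_1,\dots,v_{k-1}$ all vanish. In particular this holds if the right-hand sides are combinations of values of $F$, at points in the span of the earlier solutions, written in the form (1).

Given $\sigma\in[0,1)$, $\theta>0$ and $\varepsilon\in(0,1/2]$, set

$$p=2+\theta,\qquad \gamma=\frac{\theta}{3\theta+4},\qquad \beta=\frac{2-2\sigma}{p},\qquad \kappa=\frac6{1-\sigma},\qquad J=\log_2\frac1\varepsilon .$$

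The positive constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\sigma$ and $\theta$. Our result is the following.

**THEOREM.** *Let $F$ be given by (1). Assume:*

(i) *For every $i$,*

$$(s/t)^{-\sigma}\le w_i(s)/w_i(t)\le (s/t)^{\theta}\qquad\text{whenever } 0<t\le s. \tag{4}$$

(ii) *A number $\alpha>0$ with $e(0)\le\alpha$ is known.*

*Then there is a method with local right-hand sides, using $O(md)$ further real operations per step (arithmetic, comparisons and powers), such that:*

(1) *$e(x_n)\le\varepsilon\alpha$ for all $n\ge Cm\log(2+J/m)$;*

(2) *if $\sigma=0$ and $J\le m$, then $e(x_n)\le\varepsilon\alpha$ for all $n\ge Cm^\gamma J^{1-\gamma}$;*

(3) *for each fixed equation, $e(x_n)\to0$ with R-order at least $1+c$.*

*Conversely, let $d=1$, $\sigma=0$, $g=0$, $\alpha=f(b)$ and $m\ge C$. Suppose that a method, with no limit on its other operations, guarantees $e(x_n)\le\varepsilon\alpha$ for all $V$, all $b$ and all $w_i$ satisfying* (i). *Then:*

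(4) *$n\ge cm\log\big(J/(m\log m)\big)$ if $J\ge Cm\log m$, even if the method is told $V$ and may return any point of it;*

(5) *$n\ge cm^\gamma J^{1-\gamma}$ if $C\le J\le m^{1/4}$, and also if $C\le J\le m$ and the method has local right-hand sides. This holds already for $w_i(t)=(1+\theta)t^\theta$.*

PROOF: We construct the method in (a)–(f) and then prove the five assertions.

**(a) Relaxed equations and distances.** Since $a_i(t)=\int_0^1w_i(ut)\,du$, the function $a_i$ also satisfies (4), and $a_i\asymp w_i$. Moreover $t^2a_i(t)$ increases from $0$ to $\infty$. For $\eta>0$ define $\tau_i=\tau_i(\eta)$ by $\tau_i^2a_i(\tau_i)=\eta$.

Let $\varphi_\eta$ and $f_\eta$ be obtained from $\varphi$ and $f$ by replacing $a_i(t)$ with $a_i(\max\{t,\tau_i\})$. Let $r_\eta$ minimise $f_\eta$ on $b+V$, and put

$$\begin{aligned}
G_\eta(r)&=f_\eta(r)-f_\eta(r_\eta),\\
B_\eta(r,z)&=f_\eta(r)-f_\eta(z)-\langle\varphi_\eta(z)-g,\,r-z\rangle,\\
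Q_\eta(r,z)&=\sum_i a_i(\max\{|r_i|,|z_i|,\tau_i\})\,|r_i-z_i|^2,\\
N_\eta(r)&=\sum_i\chi(|r_i|/\tau_i)^2,\qquad \chi(s)=\max\{0,\min\{s,2-s\}\}.
\end{aligned}$$

Thus $N_\eta$ counts, roughly, the components that are near their thresholds. For $r\in b+V$ we have $G_\eta(r)=B_\eta(r,r_\eta)$. Also $|f_\eta-f|\le m\eta$ by (4), so

$$|G_\eta(r)-e(r-b)|\le2m\eta. \tag{5}$$

We claim that

$$B_\eta(r,z)\asymp\langle\varphi_\eta(r)-\varphi_\eta(z),r-z\rangle\asymp Q_\eta(r,z). \tag{6}$$

It suffices to treat one component. Write $S=\max\{|r_i|,|z_i|,\tau_i\}$. At a point $u$ off the sphere of radius $\tau_i$, the derivative of this component of $\varphi_\eta$ is symmetric, with eigenvalues $\asymp a_i(\max\{|u|,\tau_i\})$. On the quarter of the segment $[z_i,r_i]$ next to the endpoint of larger norm we have $\max\{|u|,\tau_i\}\ge S/2$. This gives the lower bounds.

If $|r_i-z_i|\le S/2$, the same inequality holds on the whole segment. Otherwise the point with parameter $t\in[0,1]$ has norm at least $S|t-t_0|/2$ for some $t_0$, so the eigenvalues are $\lesssim a_i(S)|t-t_0|^{-\sigma}$. This is integrable, and (6) follows. The argument also covers $\eta=0$, $\tau_i=0$.

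The $i$th term of $Q_\eta(r,z)$ is comparable to $a_i(|r_i|+\tau_i+h)h^2$, where $h=|r_i-z_i|$. This expression increases with $h$, and grows by a bounded factor when $h$ is doubled. Consequently

$$Q_\eta(r,2r-z)\asymp Q_\eta(r,z),\qquad Q_\eta(r,z)\lesssim Q_\eta(r,u)+Q_\eta(u,z). \tag{7}$$

For the second estimate we may assume $|r_i|\ge|z_i|$. If $|r_i-u_i|\ge h/4$, the first term on the right suffices. If not, then $|u_i|\asymp|r_i|$ and $|u_i-z_i|\ge3h/4$, so the second suffices.

Given $z$, put $R_i=\max\{|z_i|,\tau_i\}$ and $\|v\|_z^2=\sum a_i(R_i)|v_i|^2$. Since $R_i^2a_i(R_i)\ge\eta$,

$$|v_i|\le R_i\|v\|_z/\sqrt\eta,\qquad Q_\eta(z+v,z)\asymp\|v\|_z^2\ \text{ if either side is at most }c\eta. \tag{8}$$

Indeed, either condition forces $|v_i|\le R_i$ for every $i$.

Finally, put $h_i=|r_i-z_i|/\tau_i$. If $\min\{|r_i|,|z_i|\}\le2\tau_i$, the $i$th term of $Q_\eta(r,z)$ is at least

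$$\eta\,h_i^2(2+h_i)^{-\sigma}. \tag{9}$$

The two values of $\chi$ differ by at most $\min\{1,h_i\}$ for these components, and vanish for the others. Hence

$$N_\eta(r)\lesssim N_\eta(z)+Q_\eta(r,z)/\eta. \tag{10}$$

**(b) Changing $\eta$.** Put $\eta_0=\alpha/m$. For each $i$ with $r_i^*\ne0$ define $t_i$ by $|r_i^*|^2a_i(|r_i^*|)=2^{-t_i}\eta_0$. Our majorant, which the method does not need to know, is

$$M(\ell)=m\,2^{-\beta|\ell|}+\sum_{r_i^*\neq0}2^{-\beta|\ell-t_i|}.$$

Suppose that $\eta=2^{-\ell}\eta_0$, $r\in b+V$ and $G_\eta(r)\le\mu\eta$, and set $\nu=\mu+N_\eta(r)$. We show that there is a constant $C_0\ge2$ with

$$\nu\le C_0\big(\mu+M(\ell)\big), \tag{11}$$

and that

$$G_{q\eta}(r)\lesssim q^{-\kappa}\nu\cdot q\eta\qquad(0<q\le1). \tag{12}$$

Both rest on the following implication, in which $K\ge1$, $0\le y_i\le1$, $h_i=|u_i-z_i|/\tau_i$, and the sums run over the $i$ with $|u_i|<\tau_i$:

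$$Q_\eta(u,z)\le K\eta\sum y_ih_i\quad\Longrightarrow\quad Q_\eta(u,z)\lesssim K^{2/(1-\sigma)}\eta\sum y_i^2. \tag{13}$$

By (9), the indices with $2Ky_i\le h_i(2+h_i)^{-\sigma}$ contribute at most $Q_\eta(u,z)/2$ to the first right-hand side. For the others $2+h_i\lesssim K^{1/(1-\sigma)}$, and then $h_i\lesssim K^{1/(1-\sigma)}y_i$. This proves (13).

Put $s_i=|r_i^*|/\tau_i$. By (6) and the equations for $r^*$ and $r_\eta$,

$$Q_\eta(r^*,r_\eta)\lesssim\langle\varphi_\eta(r^*)-\varphi(r^*),\,r^*-r_\eta\rangle .$$

The $i$th component of $\varphi_\eta(r^*)-\varphi(r^*)$ vanishes if $s_i\ge1$, and otherwise has norm at most $\eta s_i^{1-\sigma}/\tau_i$. So (13), (7) and (10) give

$$\nu\lesssim\mu+\sum_{s_i<2}s_i^{2-2\sigma}.$$

By (4), $s_i\le2^{-|\ell-t_i|/p}$ when $0<s_i\le1$, and $|\ell-t_i|\le p$ when $1<s_i<2$. This proves (11).

For (12), note that $q\tau_i(\eta)\le\tau_i(q\eta)\le\tau_i(\eta)$. If $t$ lies between the two thresholds, then

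$$q\le a_i(\tau_i(\eta))/a_i(t)\le1/q.$$

The first inequality follows from (4), and the second from $t^2a_i(t)\ge q\eta$. Therefore $qQ_\eta\le Q_{q\eta}\le Q_\eta/q$, and

$$qQ_\eta(r_\eta,r_{q\eta})\lesssim\langle\varphi_{q\eta}(r_\eta)-\varphi_\eta(r_\eta),\,r_\eta-r_{q\eta}\rangle .$$

We may thus apply (13) with $K=C/q^2$ and $y_i=|(r_\eta)_i|/\tau_i(\eta)$. Since $N_\eta(r_\eta)\lesssim\nu$ by (10), we get $Q_\eta(r_\eta,r_{q\eta})\lesssim q^{-4/(1-\sigma)}\nu\eta$. Now (6) and (7) give (12), because $2+4/(1-\sigma)\le\kappa$.

**(c) Damped steps.** *From any $z\in b+V$, one step lowers $G_\eta$ by at least $c\min\{G_\eta(z),\eta\}$.*

Let $A$ be block diagonal with blocks $a_i(R_i)I$. Solve $PAv=-P(\varphi_\eta(z)-g)$ and put $\delta=\|v\|_z$. If $\delta=0$, then $z=r_\eta$. Otherwise take $t=c\min\{1,\sqrt\eta/\delta\}$ with $c$ small. By (6) and (8), moving to $z+tv$ lowers $f_\eta$ by at least $t\delta^2/2\gtrsim\min\{\delta^2,\eta\}$.

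It remains to show that $G_\eta(z)\lesssim\delta^2$ when $\delta^2/\eta$ is small. For $u\in V$ with $\|u\|_z=K\delta$ we then have

$$f_\eta(z+u)-f_\eta(z)\ge-K\delta^2+cK^2\delta^2>0,$$

if $K$ is a large constant. By convexity $\|r_\eta-z\|_z\le K\delta$, and so $G_\eta(z)\le K\delta^2$.

**(d) Accelerated steps.** *Let $\sigma=0$, $\mu\ge1$ and $G_\eta(r)\le\mu\eta$. Then $O(\mu^\gamma)$ steps give a point with $G_\eta\le\frac34\mu\eta$.*

Rescale the components and the energy so that $\eta=1$ and all $\tau_i=1$. This preserves the form of (2). We drop the subscript $\eta$ from $B,Q,G$. Now $1\le a_i(t)\le t^\theta$ for $t\ge1$, and $G(z)\ge\frac12\|z-r_\eta\|^2$. Put

$$L=\mu^\gamma,\qquad\lambda=L^2,\qquad K=\lceil10L\rceil,\qquad\omega=\frac{\mu}{20K},\qquad\delta_0^2=\frac{c_0\mu}L,$$

where $c_0\le1$ is a small constant. Note that $\mu/L=\lambda^{1+2/\theta}$.

*Inner iteration.* Given $\bar z\in b+V$, let $\Psi(z)=f_\eta(z)+\frac\lambda2\|z-\bar z\|^2$ and start at $z=\bar z$. With $A$ as in (c), solve

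$$P(A+\lambda I)v=-P\nabla\Psi(z),\qquad\text{and put }\ \delta^2=\langle(A+\lambda I)v,v\rangle .$$

Any $u$ with $\langle(A+\lambda I)u,u\rangle\le\mu/L$ satisfies $|u_i|\le\lambda^{1/\theta}$. Hence $a_i(R_i+|u_i|)\le2^\theta(a_i(R_i)+\lambda)$, and

$$Q(z+u,z)\lesssim\langle(A+\lambda I)u,u\rangle. \tag{14}$$

If $\delta>\delta_0$, replace $z$ by $z+c(\delta_0/\delta)v$ and repeat. By (14), for small $c$ each such move lowers $\Psi$ by at least a constant multiple of $\delta_0^2$. So eventually $\delta\le\delta_0$, and we then return $z^+=z+v$.

For the analysis define $\xi\in E$ by $\varphi_\eta(\xi)=\varphi_\eta(z)+Av$. As the $a_i$ are nondecreasing,

$$Q(\xi,z)\lesssim\langle Av,\xi-z\rangle\le\delta\,Q(\xi,z)^{1/2}.$$

Together with (7) and (14) this gives $B(z^+,\xi)\lesssim\delta_0^2$. We fix $c_0$ so that $B(z^+,\xi)\le\omega$. Since $P(\varphi_\eta(\xi)-g)=-\lambda(z^+-\bar z)$, every $u\in b+V$ satisfies

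$$G(u)-G(z^+)=B(u,\xi)-B(z^+,\xi)-\lambda\langle z^+-\bar z,\,u-z^+\rangle. \tag{15}$$

Equivalently, $\Psi(u)-B(u,\xi)-\frac\lambda2\|u-z^+\|^2$ is constant on $b+V$. The number of inner steps is therefore at most

$$1+C\delta_0^{-2}\Big(B(\bar z,\xi)+\tfrac\lambda2\|\bar z-z^+\|^2\Big). \tag{16}$$

*Outer iteration.* Put $z_{-1}=z_0=r$. For $k=1,\dots,K$ let $z_k,\xi_k$ result from the inner iteration with $\bar z_k=2z_{k-1}-z_{k-2}$. Write

$$u_k=z_k-z_{k-1},\qquad T_k=\tfrac\lambda2\|u_k\|^2,\qquad\Delta_k=B(z_{k-1},\xi_k)+\tfrac\lambda2\|u_k-u_{k-1}\|^2,$$

and $\Delta_0=0$. Taking $u=z_{k-1}$ in (15) and summing gives

$$G(z_k)+T_k+\sum_{j\le k}\Delta_j\le\mu+k\omega\le1.05\,\mu. \tag{17}$$

Taking $u=r_\eta$ gives $G(z_k)\le\omega-\lambda\langle u_k-u_{k-1},z_k-r_\eta\rangle$. Summation by parts yields

$$\sum_{k=1}^KG(z_k)\le K\omega+\lambda\|u_K\|\,\|z_K-r_\eta\|+2\sum_{k=1}^KT_k .$$

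The middle term is at most $L(T_K+G(z_K))$. By (17),

$$3\sum_{k=1}^KG(z_k)\le(0.05+1.05L+2.1K)\mu<\tfrac94K\mu .$$

By convexity, the average of $z_1,\dots,z_K$ is the required point.

To count the steps, use (6) and (7):

$$B(\bar z_k,\xi_k)\lesssim Q(z_{k-2},z_{k-1})+\Delta_k\lesssim\Delta_{k-1}+\omega+\Delta_k .$$

By (16) and (17) the total is $\lesssim K+\mu/\delta_0^2\lesssim\mu^\gamma$.

**(e) Newton steps.** *There is $c_1>0$ with the following property. If $G_\eta(r)\le c_1\eta$ and no ratio $|r_i|/\tau_i$ lies in $(1/2,3/2)$, then successive Newton iterates $z,z^+$ for the relaxed equation, started at $r$, satisfy $G_\eta(z^+)\lesssim G_\eta(z)^2/\eta$.*

Take $R_i$ and the local norm at $r_\eta$. By (6) and (8), every $z\in b+V$ with $G_\eta(z)\le c_1\eta$ satisfies

$$|z_i-(r_\eta)_i|\lesssim R_i\sqrt{G_\eta(z)/\eta}.$$

For small $c_1$, the case $z=r$ shows that no ratio $|(r_\eta)_i|/\tau_i$ lies in $[3/4,5/4]$. For every such $z$, the segment from $z_i$ to $(r_\eta)_i$ then misses the sphere of radius $\tau_i$.

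Inside this sphere the derivative of the $i$th component of $\varphi_\eta$ is constant. At a point $u$ outside, it equals $a_iI+(w_i-a_i)uu^T/|u|^2$, with $a_i,w_i$ evaluated at $|u|$. By (4) its oscillation along the segment is $\lesssim a_i(R_i)\sqrt{G_\eta(z)/\eta}$. Now

$$P\varphi_\eta'(z)(z^+-r_\eta)=P\big[\varphi_\eta'(z)(z-r_\eta)-\varphi_\eta(z)+\varphi_\eta(r_\eta)\big].$$

Taking the inner product with $z^+-r_\eta$ gives

$$\|z^+-r_\eta\|_{r_\eta}\lesssim\sqrt{G_\eta(z)/\eta}\;\|z-r_\eta\|_{r_\eta}.$$

The estimate follows from (6) and (8). For small $c_1$ we also have $G_\eta(z^+)\le c_1\eta$, so the argument can be repeated.

**(f) The method.** The method works in phases and maintains

$$G_{\eta_j}(r^j)\le\mu_j\eta_j. \tag{18}$$

It starts with $r^0=b$ and $\mu_0=3m$, for which (18) follows from (5). Fix a small constant $\nu_*>0$. Phase $j$ computes $\nu_j=\mu_j+N_{\eta_j}(r^j)$ and sets

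$$q_j=\begin{cases}1/2&\text{if }\nu_j>\nu_*\ \text{(a slow phase)},\\ \nu_j^{1/(2\kappa)}&\text{if }\nu_j\le\nu_*\ \text{(a fast phase)},\end{cases}\qquad \eta_{j+1}=q_j\eta_j,\qquad\mu_{j+1}=\frac{q_j\nu_j}{2C_0}.$$

We take $\nu_*$ so small that always $q_j\le1/2$. The phase then restores (18), starting from $r^j$, as follows.

In a slow phase, (12) gives $G_{\eta_{j+1}}(r^j)\lesssim\nu_j\eta_{j+1}$, while $\mu_{j+1}\asymp\nu_j\gtrsim1$. So $\lceil C\nu_j\rceil$ steps of type (c) suffice. If $\sigma=0$, we instead apply (d) a bounded number of times, until the bound on $G_{\eta_{j+1}}/\eta_{j+1}$ is at most $\max\{1,\mu_{j+1}\}$. We then apply (c) a bounded number of times. This costs $O(\nu_j^\gamma)$ steps.

In a fast phase, (12) gives $G_{\eta_{j+1}}(r^j)\lesssim\nu_j^{1/2}\eta_{j+1}$. Each ratio $|r_i^j|/\tau_i(\eta_j)$ is at most $\nu_j^{1/2}$ or at least $2-\nu_j^{1/2}$. Passing to $\eta_{j+1}$ multiplies it by a factor in $[1,1/q_j]$. For small $\nu_*$, therefore, (e) applies, and two Newton steps give $G_{\eta_{j+1}}/\eta_{j+1}\le C\nu_j^2\le\mu_{j+1}$.

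We let $x_n=r^j-b$, where $r^j$ is the last such point computed within $n$ steps. The right-hand sides are local, and each step needs $O(md)$ further operations.

Write $\eta_j=2^{-\ell_j}\eta_0$. We claim that

$$\nu_j\le2C_0M(\ell_j)\qquad\text{for all }j. \tag{19}$$

This holds for $j=0$, since $\nu_0\le4m$. Because $\beta\le1$, we have $M(\ell_{j+1})\ge q_jM(\ell_j)$. So (11) gives

$$\nu_{j+1}\le\tfrac12q_j\nu_j+C_0M(\ell_{j+1})\le2C_0M(\ell_{j+1}),$$

which completes the induction. The $\ell_j$ are at least $1$ apart. Hence (19), (18) and (5) imply

$$\sum_j\nu_j\lesssim m,\qquad e(r^j-b)\le(\mu_j+2m)\eta_j\lesssim2^{-\ell_j}\alpha. \tag{20}$$

It is therefore enough to complete the phases with $\ell_j\le\Lambda$, where $\Lambda=J+C\lesssim J$.

**(1)** By (20), all slow phases together cost $O(m)$ steps.

For $H=1,2,4,\dots$ consider the fast phases with $H\le\ell_{j+1}-\ell_j<2H$. Their points $\ell_j$ are at least $H$ apart, and (19) gives $M(\ell_j)\gtrsim2^{-4\kappa H}$. Only $O(m)$ of these points lie within distance $4\kappa H/\beta$ of $0$ or of some $t_i$. Summing geometric series shows that the sum of $M(\ell_j)$ over the remaining points is $\lesssim m2^{-4\kappa H}$. So there are only $O(m)$ of those as well.

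Apart from the last phase that we need, there are also at most $\Lambda/H$ phases of this length. The number of fast phases is thus

$$\lesssim1+\sum_H\min\{m,\Lambda/H\}\lesssim m\log(2+J/m).$$

Each of them takes two steps.

**(2)** At most $\Lambda+1$ phases are needed, and phase $j$ costs $O(1+\nu_j^\gamma)$ steps. By Hölder's inequality and (20), the total is $\lesssim J+m^\gamma J^{1-\gamma}\lesssim m^\gamma J^{1-\gamma}$.

**(3)** For a fixed equation, $2^{\beta\ell}M(\ell)$ is bounded. By (19), all late phases are fast and satisfy $\ell_{j+1}\ge(1+\beta/(4\kappa))\ell_j$. By (20) the R-order is at least $(1+\beta/(4\kappa))^{1/2}$.

**(4)** Put $\varphi_0(t)=|t|^{\theta/2}t$ and $K=\lfloor m/4\rfloor$. Given an integer $R\ge1$, we bound from below the error after $KR$ rounds. Set

$$h_0=\frac{c}{KR},\qquad h_{l+1}=h_l^5,\qquad h=h_R,\qquad\rho=h^6,$$

with $c$ small. Fix a smooth function $\zeta$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$.

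*The equation.* The unknowns are $x_i,y_i$, for $1\le i\le K$. Put $U_1=1$ and $U_{i+1}=x_i-y_i$. The $i$th bridge consists of the four components

$$x_i,\qquad y_i,\qquad U_i-x_i,\qquad U_i-y_i .$$

The remaining $m-4K$ components are zero. This defines $b+V$, with $b$ corresponding to $x=y=0$.

The four nonlinearities of the bridge are $\rho^{i-1}$ times $\phi_i,\psi_i,\varphi_0,\varphi_0$. The odd functions $\phi_i,\psi_i$ are determined by increasing functions $X_i,Y_i$ through

$$\phi_i(X_i(U))=\varphi_0(U-X_i(U)),\qquad\psi_i(Y_i(U))=\varphi_0(U-Y_i(U)),\qquad U>0 .$$

Initially $X_i=Y_i=U/2$, so that $\phi_i=\psi_i=\varphi_0$. The final functions will have the form

$$\begin{aligned}
X_i(U)&=\frac U2+\hat U_i\sum_{l<R}s_{il}\,h_l^4\,\zeta\Big(\frac{U/\hat U_i-1}{h_l}\Big),\qquad s_{il}\in\{-1,0,1\},\\
Y_i(U)&=X_i(U)-\hat U_{i+1}\,\zeta\Big(\frac{U/\hat U_i-1}{h}\Big),\qquad0\le\hat U_{i+1}\le h^4\hat U_i,
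\end{aligned} \tag{21}$$

with $\hat U_1=1$.

In units where $\hat U_i=1$, the perturbations in (21) and their partial sums are $O(h_0)$ in $C^3$. Hence $\phi_i$ and $\psi_i$ differ from $\varphi_0$ only where $1/4\le|t|\le3/4$, and there by $O(h_0)$ in $C^3$. Since $t\varphi_0''/\varphi_0'=\theta/2$, their derivatives satisfy (4) with $\sigma=0$ and are comparable to $|t|^{\theta/2}$.

*The answers.* An evaluation of $\phi_i$ depends only on $X_i$ near one value of $U$, which we call *used*. This value solves an equation $Z(X_i(U),U)=z$, where $z$ is given and $Z(x,U)$ is either $x$ or $x\varphi_0(U-x)$. The same holds for $\psi_i$ and $Y_i$. Perturbations that vanish near all used values preserve the earlier answers.

Each round is answered with the current functions. Bridge $i$ is modified only during the $i$th group of $R$ rounds. We maintain the following property: after $l$ rounds of that group, all used values of bridge $i$ satisfy $|U/\hat U_i-1|\ge h_l$.

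Suppose this holds for some $l<R$, and take $\hat U_i=1$. Both choices of $Z$ have $\partial Z/\partial x\ne0$ at $(1/2,1)$; for the second, the derivative is $-(\theta/2)\varphi_0(1/2)$. So the three choices of $s_{il}$ give values of $Z(X_i(1),1)$ that are $\gtrsim h_l^4$ apart. The next round makes two requests concerning $\phi_i$ and $\psi_i$, and at present $X_i=Y_i$. We can therefore choose $s_{il}$ so that $|Z(X_i(1),1)-z|\gtrsim h_l^4$ for both requests. Since $Z(X_i(U),U)$ is uniformly Lipschitz near $U=1$, the new used values satisfy $|U-1|\ge ch_l^4\ge h_{l+1}$.

At the end of the group, if $i<K$, choose $\hat U_{i+1}\in[h^4\hat U_i/2,\,h^4\hat U_i]$ so that the property holds for bridge $i+1$ with $l=0$. This is possible because each of its at most $2KR$ used values excludes an interval of logarithmic length at most $3h_0$. Then define $Y_i$ by (21). For $i=K$, both $\hat U_{K+1}=0$ and $\hat U_{K+1}=h^4\hat U_K$ are consistent with all the answers.

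*The solutions.* Consider the exact solution of either equation. Given $U_i$, the unknowns of bridges $i,\dots,K$ minimise the energy of those bridges. Comparison with zero gives $|U_i-x_i|,|U_i-y_i|\le2|U_i|$, and so $|U_{i+1}|\le4|U_i|$. For $i<K$ the equation belonging to $x_i$ therefore reads

$$\phi_i(x_i)-\varphi_0(U_i-x_i)=-\rho\big[\varphi_0(U_{i+1}-x_{i+1})+\varphi_0(U_{i+1}-y_{i+1})\big]=O\big(\rho|U_i|^{1+\theta/2}\big).$$

The equation for $y_i$ is analogous. For $i=K$ the right-hand sides are zero.

Assume that $|U_i/\hat U_i-1|\le h/2$, as is true for $i=1$. The left-hand side has derivative $\gtrsim\hat U_i^{\theta/2}$ with respect to $x_i$, and vanishes at $X_i(U_i)$. Hence $x_i=X_i(U_i)+O(\rho\hat U_i)$, and likewise $y_i=Y_i(U_i)+O(\rho\hat U_i)$. By (21),

$$U_{i+1}=\hat U_{i+1}+O(\rho\hat U_i)=\hat U_{i+1}\big(1+O(h^2)\big)\qquad(i<K).$$

The assumption thus holds for every $i\le K$, and $x_K-y_K=\hat U_{K+1}$ exactly.

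For one of the two equations, the output is therefore wrong by at least $h^4\hat U_K/4$ in $x_K$ or in $y_K$. By (6) with $\eta=0$, its error is at least

$$c\rho^{K-1}(h^4\hat U_K)^{2+\theta/2}\ge h^{CK}\ge2^{-C\,10^Rm\log m}.$$

As $\alpha=f(b)\le1$, it follows that $KR$ rounds do not suffice when $J>C\,10^Rm\log m$. Taking the largest such $R$ proves (4).

**(5)** Let $n=\lfloor cm^\gamma J^{1-\gamma}\rfloor$ with $c$ small. We show that $n$ steps do not suffice. For $J\ge C$ we have $m^\gamma\le n\le cm$. If $J\le m^{1/4}$, then also $n\le c\sqrt m$, because $\gamma<1/3$. Put

$$s=\Big\lfloor\frac{m-1}{2n}\Big\rfloor,\qquad\delta=2s^{1/p-1/2},\qquad L=\Big\lfloor\frac1{4\delta}\Big\rfloor ,$$

so that $6\le L\le n$. Let $b$ be $L^{1/p-1}$ times the first coordinate vector. Among the other coordinates fix disjoint sets $I_1,\dots,I_n$ of size $2s$.

*The answers.* When the $k$th pair $(D_k,y_k)$ is submitted, split $I_k$ into two halves, a light one and a heavy one, according to the diagonal of $D_k$. On each half, the vectors orthogonal to $y_1,\dots,y_k$ form a subspace of dimension at least $s/2$. Indeed, either $s\ge2n$, or the right-hand sides are local and vanish on $I_k$, since the earlier answers will be supported in $\{1\}\cup I_1\cup\dots\cup I_{k-1}$.

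The orthogonal projection onto the light subspace has a diagonal entry at least $1/2$. So this subspace contains a vector $\pi_k$ with $\|\pi_k\|_p=1$ and $\|\pi_k\|_2\le\sqrt2$.

In the heavy subspace take an extreme point of the intersection with the cube $[-1,1]^s$. It has at least $s/2$ entries equal to $\pm1$. Let $\zeta_k$ be a multiple of it with

$$\langle D_k\zeta_k,\zeta_k\rangle=\langle D_k\pi_k,\pi_k\rangle. \tag{22}$$

Then $\|\zeta_k\|_2\le\sqrt2$, and so $\delta_k:=\|\zeta_k\|_p\le\sqrt2\,(s/2)^{1/p-1/2}\le\delta$.

With $\pi_0=b$ and $\zeta_0=\pi_{n+1}=\zeta_{n+1}=0$, define

$$u_k=(\pi_k-\zeta_k)-(\pi_{k-1}+\zeta_{k-1}),\qquad1\le k\le n+1 .$$

Answer with the vector $v_k\in\operatorname{span}\{u_1,\dots,u_k\}$ for which $y_k-D_kv_k$ is orthogonal to this span. On $I_k$ the vector $v_k$ is a multiple of $\pi_k-\zeta_k$. By (22), $y_k-D_kv_k$ is then orthogonal to $\pi_k+\zeta_k$. It is also orthogonal to $\pi_j$ and $\zeta_j$ for $j>k$. Hence every answer is correct for

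$$V=\operatorname{span}\{u_1,\dots,u_{n+1}\}.$$

*The error.* For $x=\sum\xi_ku_k$ we have

$$p\,f(b+x)=L^{1-p}|1-\xi_1|^p+\sum_{k=1}^n\big(|\xi_k-\xi_{k+1}|^p+\delta_k^p|\xi_k+\xi_{k+1}|^p\big). \tag{23}$$

The output $x_n$ has $\xi_{n+1}=0$. Let $S_k$ be the minimum of the terms $k,\dots,n$ of the sum in (23), subject to $\xi_k=1$ and $\xi_{n+1}=0$. Let $S_k'$ be the minimum with $\xi_{n+1}$ free.

Put $k_0=n+1-L$. Hölder's inequality gives $S_{k_0}\ge L^{1-p}$, and a constant sequence gives $S'_{k_0}\le L(2\delta)^p\le L^{1-p}/2$. A linear descent to zero over $L$ terms gives $S_k\le2L^{1-p}$ for $k\le k_0$. For $k<k_0$, homogeneity gives

$$S_k=\min_t\big(|1-t|^p+\delta_k^p|1+t|^p+S_{k+1}|t|^p\big),$$

and $S_k'$ obeys the same recursion. The convex function displayed here has negative derivative at $t=1-3/L$, so its minimiser is larger than this. Using that minimiser in the recursion for $S_k'$, we obtain

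$$S_k-S_k'\ge(1-3/L)^p(S_{k+1}-S_{k+1}').$$

Similarly, the minimiser of $L^{1-p}|1-t|^p+S_1|t|^p$ exceeds $1/3$. Since $p\alpha=L^{1-p}$,

$$\frac{e(x_n)}{\alpha}\ge\frac{3^{-p}}2\Big(1-\frac3L\Big)^{pn}\ge\exp\Big(-C\big(n/m^\gamma\big)^{1/(1-\gamma)}\Big).$$

Here we used $n\ge m^\gamma$ and $n/L\lesssim n(n/m)^{\theta/(2p)}=(n/m^\gamma)^{1/(1-\gamma)}$. The last bound exceeds $\varepsilon$ if the constant in the definition of $n$ is small enough. The theorem is proved. □

Parts (1) and (4) agree up to a constant for $J\ge Cm\log^2m$. The examples in (4) belong to every class with $\sigma\ge0$. Thus, for $d=1$, large $m$ and $J\ge m^2$, the optimal number of steps in each class is of order $m\log\log(1/\varepsilon)$.

For $\sigma=0$ and methods with local right-hand sides, parts (2) and (5) agree for $C\le J\le m$. In the remaining range $m<J<Cm\log^2m$ the bounds for these methods differ by a factor $O(\log\log m)$. We have not closed this gap, nor found the optimal order for $\sigma>0$ and $J\le m$. No lower bound is claimed for randomised methods.

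Every concave modulus $w$ with $w(0)=0$ that is positive on $(0,\infty)$ satisfies (4) with $\sigma=0$ and $\theta=1$. So the bounds of parts (1)–(3) hold with absolute constants and $\gamma=1/7$ for all the moduli considered in [3, 9], including those that satisfy no Hölder condition. The middle expression of the error estimate in (20) is computable and provides a stopping rule.

Finally, consider $\ell_p$ regression for a fixed $p\in(1,\infty)$, so that $d=1$ and $g=0$. One equation (2) replaces $b$ by the least squares residual, after which $\alpha=f(b)\le m^{|p/2-1|}\min f$. For $\varepsilon\le1/4$, a $(1+\varepsilon)$-approximate minimiser is then found with $O(m\log\log(1/\varepsilon))$ weighted least squares problems. The whole computation takes $m^{O(1)}\log\log(1/\varepsilon)$ real operations, independently of the entries and the conditioning of a given basis of $V$. For $p>2$ and $\log(m/\varepsilon)\le cm$, part (2) also lowers the bound of [2] to $O(m^\gamma\log^{1-\gamma}(m/\varepsilon))$.
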